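# Terminating Invariants for Acyclic, Arithmetic-Free Relational Action Bases: Periodic Obstructions and TOWER-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety of relational action bases (RABs) is verified by a backward search that may diverge. Injecting a universal invariant into its fixpoint test can make it converge. We ask which integrity constraints on the working memory have this effect on *every* RAB that maintains them, and how hard they are to recognize. We answer both questions for acyclic static schemas with unary functions and predicates and without arithmetic. The constraints in question are exactly those that bound the length of paths of tuples joined by shared values. Recognizing them is TOWER-complete, already for one memory relation with functional dependencies and a check on Boolean attributes. The upper bound rests on a structure theorem: a constraint either admits an infinite periodic chain of tuples, or bounds all paths by an explicit tower of exponentials. As a by-product, it is TOWER-complete to decide whether finitely many forbidden sub-instances, of arbitrary arity, define a well-quasi-ordered class of relational instances.

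## 1 Introduction

Dynamic systems that store their state in relations are common in AI and in business process management. Ghilardi, Gianola, Montali and Rivkin [11] model them as *relational action bases* (RABs). A RAB consists of a read-only database, an unbounded working memory, and actions with existential and universal guards. Its safety is checked by SMT-based backward search, which need not terminate.

Termination has been approached along two main lines. The first restricts the *syntax* of the system. Calvanese et al. [2] obtain termination for acyclic schemas without memory relations, for local transitions, and for tree-like signatures, in which each memory relation has a single component. The second restricts the *shape of states*. By a theorem of Ding [5], states with bounded paths are well-quasi-ordered (wqo). This underlies depth-bounded processes [15] and well-structured graph rewriting [14]. In turn, a wqo makes backward search terminate [12] and makes the existence of universal invariants decidable [17]. In this second line, the bound on paths is a hypothesis.

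Section 6 of [11] suggests a third possibility: conjoin a known universal invariant, such as a key constraint, to the fixpoint test. There it is proposed as a way of improving the chances of termination. We ask when it is a *guarantee*:

> Which integrity constraints make backward search terminate on every RAB that maintains them, and how hard is it to tell?

We give a threefold contribution, for acyclic static schemas with unary functions and predicates and without arithmetic.

The first contribution is a structure theorem (Theorem 1). A constraint that allows one sufficiently long path of tuples allows an infinite *periodic chain* of them. The threshold is an explicit tower of exponentials.

Second, we use periodic chains to show that bounded paths are necessary for termination, as well as sufficient (Theorem 2). Sufficiency follows the known wqo argument.

The third and main contribution is the exact complexity: recognizing terminating constraints is TOWER-complete (Theorem 3). Hardness needs only one relation, functional dependencies, and a check on Boolean attributes. With $O(n)$ attributes, such a constraint can bound all paths and still allow one whose length is a tower of height $n$.

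The same proofs classify a case of the wqo decision problem surveyed by Cherlin [3]. By [5], finitely many forbidden subgraphs define a wqo class of graphs exactly when one of them is a disjoint union of paths. For relational instances of arbitrary arity, we show that the question is TOWER-complete (Corollary 1).

The closest recent work concerns induced subgraphs. Dumas and Lopez [6] decide labelled wqo for MSO-presented graph classes of bounded clique-width, and find periodic obstructions there. Duron, Mählmann and Toruńczyk [7] prove that hereditary 2-wqo graph classes have bounded clique-width. We assume no width bound or tree presentation. We know of no earlier matching non-elementary bounds for a wqo problem given by finitely many forbidden configurations.

## 2 The Need of Integrity Constraints

**Keys in the working memory.** Consider a process with memory relations $\mathit{Item}(\mathit{item},\mathit{order},\mathit{packed})$ and $\mathit{Order}(\mathit{order},\mathit{customer},\mathit{paid})$. The last attributes are Boolean, and the static database maps customers to countries. This signature is not tree-like, and actions may join the two relations. We will see that declaring the first attributes to be keys guarantees termination, whatever the actions are. A universal guard can enforce such a key at each insertion.

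**Keys are not always enough.** If orders also have a courier, the guarantee is lost. Successive orders can then share a customer and a courier alternately, forming a path on which counters can be simulated.

**Conditional constraints.** Boolean attributes let a dependency apply only to tuples with a given status. This interaction is the source of the non-elementary complexity.

## 3 Preliminaries

**Schemas and states.** A *static schema* is a finite many-sorted signature of constants, unary functions and unary predicates. Each sort has a constant $\mathsf{undef}$, and the only axioms are $x=\mathsf{undef}\leftrightarrow f(x)=\mathsf{undef}$. **Throughout, there is no arithmetic, and the graph that the functions form on the sorts is acyclic.**

A *memory schema* consists of variables $\underline x$ and components $\underline a$. A component is a function from a memory sort to a static sort. A *state* gives a model of the static schema, a nonempty finite set of *indexes* for each memory sort, and values to $\underline x,\underline a$. An index is *null* if all its components are $\mathsf{undef}$. By acyclicity, finitely many variables have only finitely many quantifier-free types, each expressible by a formula.

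**RABs.** A *state formula* has the form $\exists\underline i\,\psi$ and a *universal formula* the form $\forall\underline i\,\psi$, where $\underline i$ are index variables and $\psi$ is quantifier-free. A RAB $\mathcal S$ initializes its variables and components to constants. It has finitely many transitions

$$\exists\underline e,\underline d\;\Big(\gamma\wedge\forall k\,\gamma_u\wedge\bigwedge_i x_i'=F_i\wedge\bigwedge_j a_j'=\lambda y.G_j\Big).$$

Here $\underline e,k$ are indexes, $\underline d$ are data, $\gamma,\gamma_u$ are quantifier-free, and $F_i,G_j$ are defined by quantifier-free cases. The conjunct $\forall k\,\gamma_u$ is the *universal guard*.

Given a state formula $\upsilon$, the RAB is *safe* if no reachable state satisfies $\upsilon$. Adding dummy variables, we assume that $\upsilon$ quantifies over every memory sort. A *universal invariant* is a universal formula that holds initially and is preserved by all transitions. It is a *safety* universal invariant if it excludes $\upsilon$.

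The procedure $\mathsf{BReach}$ of [11] starts with $P_0=\upsilon$ and computes approximate preimages $P_{n+1}$ of $P_n$. Put $B_n=P_0\vee\dots\vee P_{n-1}$. At step $n$ it returns SAFE if $P_n\wedge\neg B_n$ is unsatisfiable. Otherwise it returns UNSAFE if an initial state satisfies $P_n$, and continues if none does.

**Known results.** Let $\exp_h$ be the $h$-fold iterate of $x\mapsto2^x$, and let $\mathrm{tow}(h)=\exp_h(1)$. TOWER is the class of problems solvable in time $\mathrm{tow}(f(n))$ for some elementary $f$. Completeness refers to elementary reductions [18].

**Fact 1** ([11], Sections 5 and 6). *The $P_n$ are computable state formulae, and every predecessor of a state satisfying $P_n$ satisfies $P_{n+1}$. Satisfiability of a conjunction of state and universal formulae is decidable, and so is being a safety universal invariant. Every safety universal invariant excludes every $P_n$. Without universal guards, the answer UNSAFE is correct.*

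**Fact 2** ([5]). *For fixed $n$ and a fixed finite set of colours, the finite vertex-coloured graphs with no $n$-vertex path are wqo under colour-preserving induced embeddings.*

**Fact 3** ([16]; see [4], Theorem 1.1). *Suppose every subgraph of a graph has a vertex of degree at most $k$. If the graph has a path with $n$ vertices, it has an induced path with at least $\log_2\log_2 n/\log_2(k+1)$ vertices.*

**Fact 4** ([19]; see [18]). *Satisfiability of monadic second-order logic (MSO) over nonempty finite words is TOWER-hard. By the translation into automata, a satisfiable sentence has a model of length at most $\mathrm{tow}(e)$, where $e$ is polynomial in its size.*

## 4 Integrity Constraints

### 4.1 Terminating constraints

**Definition 1.** An *integrity constraint* is a universal formula $\mathit{Inv}(\underline x,\underline a)$ that holds when all variables and components are $\mathsf{undef}$, and that remains true when null indexes are added to a state.

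A RAB *maintains* $\mathit{Inv}$ if it has the same static schema and components, possibly more memory variables, and a universal invariant entailing $\mathit{Inv}$.

As in [11], $\mathsf{BReach}_{\mathit{Inv}}$ is obtained by using $P_n\wedge\mathit{Inv}\wedge\neg B_n$ in the fixpoint test.

**Proposition 1.** *Let $\mathcal S$ maintain $\mathit{Inv}$. If $\mathsf{BReach}_{\mathit{Inv}}$ returns SAFE, a safety universal invariant exists. If it returns UNSAFE, none exists; if moreover $\mathcal S$ has no universal guards, it is unsafe.*

**Definition 2.** $\mathit{Inv}$ is *terminating* if $\mathsf{BReach}_{\mathit{Inv}}$ halts for every RAB that maintains $\mathit{Inv}$ and every $\upsilon$.

### 4.2 Depth and tables

A value in a state is *global* if it is denoted by a term built from constants and $\underline x$. The *atoms* of an index $i$ are the non-global values of the terms $f_n(\cdots f_1(a[i]))$, for $n\ge0$.

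**Definition 3.** A *path* of length $n$ consists of distinct indexes $i_1,\dots,i_n$ and distinct atoms $c_1,\dots,c_{n-1}$, its *links*, where $c_j$ is an atom of both $i_j$ and $i_{j+1}$. The *depth* of $\mathit{Inv}$ is the supremum of the lengths of paths in states satisfying it.

**Lemma 1.** *Assign levels $0,\dots,h$ to the atoms of a state. Suppose every path whose links all have level at least $s$ has at most $b_s$ links of level $s$. Then every path has length at most $\prod_s(b_s+1)$.*

*Proof.* Cut the path at its links of level $0$, cut the pieces at their links of level $1$, and so on. ∎

**Example 1.** In the order process, give countries, customers, orders and items the levels $0,1,2,3$. By the keys, tuples sharing an atom of level at least $s$ determine the same object of level $s$, if they determine one. So we may take $b_s=1$, and the depth is at most $16$. Likewise $\mathit{Inv}=\top$ has finite depth over a tree-like signature, with the distance of a sort from its sink as level.

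A *table* is a finite set of *rows*. Each row carries one of $\lambda$ labels and a tuple of at most $r$ atoms, where $r\geq1$ and the label determines the length. The positions of the tuple are its *cells*. An *embedding* is injective on rows and on atoms, and preserves labels and tuples. Paths and depth are defined as above.

For $m\ge2$, an isomorphism-closed class is *$m$-local* if a table belongs to it exactly when all its subtables with at most $m$ rows do.

The *header* of a state is the quantifier-free type of its constants and $\underline x$. The *table* of the state has one row per index. The label of that row records the memory sort and, for each term of the index, which predicates it satisfies and which global terms it equals. The tuple lists the values of the non-global terms.

Let $\mathcal C_H$ consist of all subtables, up to isomorphism, of tables of states with header $H$ that satisfy $\mathit{Inv}$. Let $m\ge2$ bound the number of quantifiers in $\mathit{Inv}$.

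**Lemma 2.** *(a) Between states with the same header, embeddings of tables preserve state formulae. (b) Each $\mathcal C_H$ is $m$-local. A state with header $H$ satisfies $\mathit{Inv}$ iff its non-null rows form a table in $\mathcal C_H$.*

## 5 Periodic Chains

For a set $K$ of atoms, two distinct rows are *$K$-adjacent* if they share an atom outside $K$.

**Definition 4.** A *chain with kernel $K$* is a sequence of at least two distinct rows, in which two rows are $K$-adjacent iff they are consecutive. A *periodic chain* is a chain $(t_i)_{i\in\mathbb Z}$ with finite kernel such that, for some $p\ge1$, the shift $t_i\mapsto t_{i+p}$ is an automorphism fixing each kernel atom. A class *admits* a periodic chain if it contains all its finite subtables.

Atoms outside the kernel are *local*. Every row of a chain has a local atom. A local atom occurs in one row or in two consecutive rows.

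**Theorem 1.** *There is an absolute constant $c$ such that every $m$-local class of tables either admits a periodic chain or has depth at most*
$$\exp_{c(r+1)^{2m+1}}(\lambda+r+m).$$

For graphs this is immediate, since a long path is already periodic. For larger arities, the cells that do not hold links may repeat values aperiodically. An example is the sequence of rows $(x_j,x_{j+1},y_{v(j)})$, where $2^{v(j)}$ is the largest power of two dividing $j$. So a periodic chain has to be built from pieces of the given paths.

Two notions drive the construction. Consider a finite chain $t_1,\dots,t_n$ with kernel $K$. Let $\delta_i$ be the number of kernel atoms in $t_i$, with $\delta_i=0$ outside $[1,n]$. A *reading* is one of the numbers
$$\delta_i\delta_{i+1}\cdots\delta_{i+2m}\qquad\text{or}\qquad\delta_i\delta_{i-1}\cdots\delta_{i-2m}\qquad(1\le i\le n),$$
written in base $r+1$ with the most significant digit first. The *rank* of the chain is its largest reading, so it is less than $(r+1)^{2m+1}$.

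The *proximity graph* of the chain has as vertices the kernel atoms that occur in it. Two of them are adjacent if they occur in rows at distance at most $m$.

**Lemma 3 (Descent).** *Let $n\ge2$ and $d=2^{(6r(m+1)+1)^{2n}}$. If the proximity graph of a chain has a path with more than $d$ vertices, then some $n$ or more of its rows can be arranged into a chain of smaller rank.*

**Lemma 4 (Pumping).** *There is a bound $N(d)\le\exp_2(\mathrm{poly}(\lambda,r,m,d))$ with the following property. Suppose an $m$-local class contains a chain with more than $N(d)$ rows whose proximity graph has no path with more than $d$ vertices. Then the class admits a periodic chain.*

Theorem 1 follows by induction on the rank, at the cost of a constant number of exponentials per step. Full proofs are in the Appendix.

## 6 Termination of Backward Search

**Theorem 2.** *For an integrity constraint $\mathit{Inv}$ over an acyclic, arithmetic-free schema as in Section 3, the following are equivalent.*

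1. *$\mathit{Inv}$ has finite depth.*
2. *$\mathit{Inv}$ is terminating.*
3. *Existence of a safety universal invariant is decidable for RABs that maintain $\mathit{Inv}$.*
4. *Safety is decidable for RABs without universal guards that maintain $\mathit{Inv}$.*
5. *Every safe RAB without universal guards that maintains $\mathit{Inv}$ has a safety universal invariant.*

*Proof (Sketch).* Finite depth gives a wqo on states, and hence termination. Infinite depth gives a periodic chain by Theorem 1. Since the chain is periodic, a RAB with finite control can build it without ever violating $\mathit{Inv}$, and can simulate counters by pointers into it. ∎

By item 5, a non-terminating constraint cannot always be rescued by further invariants. Some safe RAB maintaining it defeats backward search whichever universal invariants are injected.

## 7 Recognizing Terminating Constraints

A *functional dependency* says that non-null indexes agreeing on certain components agree on certain others. Dependencies alone are easy to analyse.

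**Proposition 2.** *Consider one memory relation whose components have distinct sorts, with no static functions. A set of functional dependencies is terminating iff, for all components $a,b$, it implies $a\to b$ or $b\to a$.*

A *flag* is a component constrained to equal either $\mathsf{undef}$ or one fixed constant. It represents a bit, which is set when the value is not $\mathsf{undef}$. A *check* is a Boolean condition on the flags of each non-null index.

**Theorem 3.** *Over acyclic, arithmetic-free schemas as in Section 3:*

*(a) Given a schema and an integrity constraint, deciding whether the constraint is terminating is TOWER-complete. Hardness holds for one memory relation, with no static functions or predicates, constrained by functional dependencies and a check.*

*(b) For every $e\ge1$, some constraint of this restricted form has $O(e)$ components and a finite depth of at least $\mathrm{tow}(e)$.*

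*Proof (Sketch).* Membership follows from Theorems 1 and 2. For hardness, each tuple describes one edge in each of a sequence of trees, and each tree is generated by an automaton walking on the previous one. Alternating binary branching with Euler tours produces a path of tower length. Further branching evaluates an MSO sentence on that path. The last automaton circles the final tree forever. It can complete a circuit only if all the trees are fully present and certify the sentence. ∎

A *relational instance* is a finite set of facts. It *embeds* into another if some injective renaming of its elements makes it a subset of the other.

**Corollary 1.** *Given a finite relational signature and finitely many forbidden instances, consider the instances into which none of them embeds. This class is wqo under embedding iff it has finite depth. Deciding whether it is wqo is TOWER-complete.*

## 8 Conclusions

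For acyclic, arithmetic-free schemas with unary functions and predicates, we have determined which integrity constraints guarantee termination of backward search, and the exact cost of recognizing them. This cost is paid once per constraint. It says nothing about the running time of the search itself. With universal guards, an UNSAFE answer still means only that no safety universal invariant exists.

Unrestricted linear arithmetic must be excluded: two extra variables then simulate a counter machine, so no constraint is terminating. We have not treated static relations of higher arity or order comparisons. The complexity of recognition for a fixed number of attributes is also left open.

## A Appendix

### A.1 Results from Section 4

**Proof of Proposition 1.** This adapts the argument of [11], which builds on [13]. Let $J$ be a universal invariant entailing $\mathit{Inv}$, and suppose SAFE is returned at step $n$. Then $J\wedge\neg B_n$ holds initially and excludes $P_0,\dots,P_n$. By Fact 1, its successors satisfy none of $P_0,\dots,P_{n-1}$. So it is a safety universal invariant.

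If $\mathsf{BReach}_{\mathit{Inv}}$ returns UNSAFE, so does $\mathsf{BReach}$, and Fact 1 applies. ∎

**Proof of Lemma 2.** The truth of an atomic formula at given indexes is determined by the header, the labels, and the equalities among those indexes and their cells. This proves (a).

For (b), first consider a state with header $H$ in which every set of at most $m$ non-null rows lies in $\mathcal C_H$. Take any assignment to the quantifiers of $\mathit{Inv}$. Its non-null indexes have a copy in a state with header $H$ that satisfies $\mathit{Inv}$. After adding null indexes to that state, the whole assignment has a copy there. Hence the given state satisfies $\mathit{Inv}$.

It remains to show that a table $U$ whose subtables with at most $m$ rows lie in $\mathcal C_H$ occurs in such a state. Take as elements the global values described by $H$ and the atoms of $U$. Read the sort, the predicates and the function images of an atom from any cell holding it. Two cells lie in at most two rows, so they give the same answer. The axioms hold because they hold in the header and in each row. Finally, add one null index per memory sort. ∎

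### A.2 Results from Section 5

The descent uses Fact 3, a quantitative relative of the theorem of Galvin, Rival and Sands [10].

**Proof of Lemma 3.** Let the chain be $Q$, with kernel $K$, and let the path be $a_0,\dots,a_d$. Note that $Q$ has more than $d/r\geq m+1$ rows. For $1\le i\le d$, choose a set $U_i$ of $m+1$ consecutive rows in which both $a_{i-1}$ and $a_i$ occur.

*An induced path of blocks.* Define a graph on $\{1,\dots,d\}$. Join $i\ne j$ if $U_i$ and $U_j$ share a local atom, or $a_i$ occurs in $U_j$, or $a_j$ occurs in $U_i$. This graph contains the path $1,\dots,d$.

For every edge, up to exchanging $i$ and $j$, the atom $a_j$ occurs within distance $m+1$ of $U_i$. At most $3r(m+1)$ atoms occur there. So any $s$ vertices span at most $3r(m+1)s$ edges, and every subgraph has a vertex of degree at most $6r(m+1)$. Fact 3 gives an induced path $I=(i_1,\dots,i_{2n})$.

*The new chain.* Put $D=\{a_i:i\in I\}$ and $K'=K\setminus D$. The set $R=\bigcup_{i\in I}U_i$ is connected under $K'$-adjacency. Choose a row of $U_{i_1}$ containing $a_{i_1}$ and a row of $U_{i_{2n}}$ containing $a_{i_{2n}}$. Let $Q'$ be a shortest $K'$-adjacency path in $R$ between them.

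Suppose $U_i$ and $U_j$, with $i,j\in I$, share an atom outside $K'$. If that atom is outside $K$, then $i$ and $j$ are equal or adjacent. If it is $a_l\in D$, then each of $i,j$ is equal or adjacent to $l$. In both cases $i$ and $j$ are at distance at most two along $I$. Hence $Q'$ has at least $n$ rows. Being a shortest path, it is a chain with kernel $K'$.

*Its rank.* Call a row *touched* if it contains an atom of $D$. Both ends of $Q'$ are touched. Start anywhere in $Q'$, move in either direction, and let $s_0,\dots,s_j$ be the rows up to and including the first touched one.

An untouched row is $K'$-adjacent only to its neighbours in $Q$. So $s_0,\dots,s_j$ are consecutive in $Q$.

Moreover $j\le2m$. Otherwise, a block $U_i$ with $i\in I$ that contains $s_m$ would lie among the untouched rows $s_0,\dots,s_{2m}$, although it contains $a_i$.

Thus this reading of $Q'$ agrees with a reading of $Q$ on its first $j$ digits and is strictly smaller on the next. So the rank has decreased. ∎

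The next proof ends by repeating a segment between two equal windows, a familiar device for finitely defined classes (see, e.g., [1]). The work lies in choosing which atoms the repetitions share.

**Proof of Lemma 4.** Let $Q$ be the chain. Put
$$\sigma=(\lambda(rm+d)^r+1)^m,\qquad\theta=rm(m+1)+2,\qquad z=(2^\sigma\theta)^{d+2},$$
$$M=2mz+(z+1)(m+1)\sigma,\qquad N(d)=(2M)^{d+2}+m.$$

*Step 1: a tree.* Take a depth-first spanning forest of the proximity graph and add a root $\bot$ above it. Each branch has at most $d$ atoms, and each clique lies on one branch. Every node counts as its own ancestor.

A *window* is a sequence of $m$ consecutive rows of $Q$. Its kernel atoms form a clique. Its *anchor* is the deepest of them, or $\bot$ if there are none. Attach each window as a new leaf below its anchor. All kernel atoms of a window are now ancestors of it.

*Step 2: some node $v$ anchors more than $M$ windows.* Suppose not. The windows anchored at $\bot$ split the others into at most $M+1$ stretches. In a stretch, the anchors of successive windows are equal or adjacent in the proximity graph. These pairs form a connected graph of degree at most $2M$ with no path of more than $d$ vertices. That graph has at most $(2M)^d$ vertices. So the number of windows is at most
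$$M+(M+1)M(2M)^d\le(2M)^{d+2},$$
which contradicts the length of $Q$.

*Step 3: a small kernel.* Let $u$ be $\bot$ or a kernel atom. The *$u$-pattern* of a sequence of at most $m$ distinct rows records their labels, the equalities among their cells, and which cells hold which ancestors of $u$. There are at most $\sigma$ such patterns.

For a child $w$ of $u$, let $R(w)$ be the set of rows of the windows in the subtree at $w$. The *type* of $w$ is the set of $u$-patterns realized in $R(w)$. Call $w$ *rare* if fewer than $\theta$ children of $u$ have its type.

Let $Z$ be the least set of nodes that contains the ancestors of $v$ and all rare children of its members. It is closed under ancestors. Each member has at most $2^\sigma\theta$ children in $Z$, so $|Z|\le z$. Let $K_0$ be the set of atoms in $Z$. Call a row *good* if it lies in no window belonging to $Z$.

**Claim.** *Let $X$ be a set of at most $m$ good rows, connected under $K_0$-adjacency. Let $F$ be a set of at most $rm$ atoms outside $K_0$. Then some embedding of $X$ into $Q$ fixes the atoms in $K_0$ and sends all other atoms outside $K_0\cup F$.*

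To prove this, split $X$ into maximal runs of consecutive rows of $Q$, and extend each run to a window. These windows are outside $Z$. Call the highest ancestor of such a window outside $Z$ its *top*.

If two runs share an atom outside $K_0$, that atom is a kernel atom of $Q$. It is then a common ancestor of their windows and lies outside $Z$, so the two tops coincide. By connectivity there is a single top $w$. Then $X\subseteq R(w)$, and the parent $u$ of $w$ lies in $Z$.

Since $w$ is not rare, at least $\theta$ children of $u$ have its type. At most one of them, an ancestor of $v$, is in $Z$.

An atom outside $K_0$ occurs in $R(w')$ for at most $m+1$ children $w'$ of $u$. Indeed, if it is a kernel atom it must lie in the subtree at $w'$, and if it is local it occurs in at most $m+1$ windows. As $\theta-1>rm(m+1)$, some child $w'\notin Z$ has the type of $w$ and is such that $R(w')$ avoids $F$.

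Map $X$ to rows of $R(w')$ with the same $u$-pattern. In both $R(w)$ and $R(w')$, an atom is in $K_0$ iff it is an ancestor of $u$. This proves the Claim.

*Step 4: a segment with equal ends.* The good rows form at most $z+1$ intervals, and at most $2mz$ windows contain a row that is not good. By the choice of $M$, one interval contains more than $m+1$ windows anchored at $v$ that have the same $v$-pattern.

Let $W$ and $W'$ be the first and last of these. At least one row separates them. All their kernel atoms are in $K_0$, and the cellwise isomorphism $W\to W'$ fixes these atoms.

Within the segment from $W$ to $W'$, take a shortest $K_0$-adjacency path $Q'$ from the first row to the last. It is a chain of good rows with kernel $K_0$. Rows of $W$ and $W'$ are $K_0$-adjacent only to their neighbours in $Q$. Hence $Q'$ begins with $W$ and ends with $W'$.

*Step 5: gluing.* Take copies of $Q'$, indexed by $\mathbb Z$, that share only the atoms in $K_0$. Identify $W'$ in each copy with $W$ in the next, cell by cell.

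Since $W$ and $W'$ share no local atom, each atom outside $K_0$ belongs to at most two copies. Since $m\ge2$, such an atom of an overlap cannot extend beyond the overlap on both sides. So it still occurs in at most two consecutive rows. The result is a periodic chain with kernel $K_0$, and any $m$ consecutive rows of it lie in one copy.

Take any $m$ or fewer of its rows and split them into maximal runs. Different runs share only atoms in $K_0$. Each run is a copy of a run of $Q'$, so the Claim applies to it. Embed the runs into $Q$ one at a time, letting $F$ be the set of atoms outside $K_0$ used so far.

The combined map is injective on atoms. It is injective on rows because every row has an atom outside $K_0$. So the chosen rows form a table in the class. By $m$-locality, the class admits the periodic chain. ∎

**Proof of Theorem 1.** Suppose the class admits no periodic chain. Put $n_0=\lambda+r+m$ and $n_{\rho+1}=\exp_{c_0}(n_\rho)$, for a sufficiently large absolute constant $c_0$. We show that its chains of rank less than $\rho$ have fewer than $n_\rho$ rows.

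For $\rho=0$ this is vacuous. Assume it for $\rho$, and take a chain of rank at most $\rho$. By Lemma 3 with $n=n_\rho$, its proximity graph has no path with more than $d$ vertices. By Lemma 4, the chain has at most $N(d)<n_{\rho+1}$ rows. This completes the induction, and $\rho=(r+1)^{2m+1}$ bounds all chains.

Finally, a path in a table gives a path in the incidence graph of rows and atoms. Every subgraph of that graph has a vertex of degree at most $r$, so Fact 3 yields an induced path. Its rows form a chain, whose kernel consists of all atoms that are not vertices of the induced path. This last step costs a constant number of further exponentials. ∎

### A.3 Results from Section 6

**Proof of Theorem 2.** We first recall why tables of bounded depth are wqo (cf. [14]). Represent a table by a graph with a vertex for each row, cell and atom, and join each cell to its row and its atom. Colour rows by their labels, cells by their positions, and atoms by one further colour. Paths in these graphs have bounded length, so Fact 2 applies.

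*(1) ⇒ (2).* Additional memory variables only make more values global, so they do not increase the depth. If the search diverges, there are states $s_n\models P_n\wedge\mathit{Inv}\wedge\neg B_n$ for all $n$. For some $i<n$, the states $s_i$ and $s_n$ have the same header, and the table of $s_i$ embeds into that of $s_n$. Lemma 2 gives $s_n\models P_i$, a contradiction.

*(2) ⇒ (3), (4), (5).* This follows from Proposition 1.

It remains to refute (3), (4) and (5) when the depth is infinite. There are finitely many headers. So by Theorem 1 some $\mathcal C_H$ admits a periodic chain $(t_i)$, with kernel $K$ and period $p$. We may assume that every atom of $K$ occurs in it.

We simulate a deterministic two-counter machine that starts with zero counters and may accept, reject or diverge. Deriving an invariant from a finite run is an idea from [17].

*The RAB.* Add variables $\underline z$ for $K$, a finite control, and four *pointers* $O,C_1,C_2,E$. A pointer stores a residue modulo $p$ and a copy of the components of one tuple. Finite information is stored in bits, each represented by whether a variable is $\mathsf{undef}$. Everything is initially $\mathsf{undef}$. Below, headers and atoms refer to the original variables $\underline x$ only.

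Say that some tuples *sit at* positions $n_1,\dots,n_l$ if, together with $\underline x$ and $\underline z$, they have the quantifier-free type of $t_{n_1},\dots,t_{n_l}$ together with $\underline x$ and $K$, under header $H$. Distinct indexes must have distinct positions, and the position of a pointer must match its residue. The notion is unchanged if all positions are shifted by $p$, so the following transitions are finite in number.

- **Start.** Guess $\underline x$, $\underline z$ and a tuple sitting at $0$. Write that tuple at one index and into all four pointers. The initial control state is never re-entered.
- **Extend.** Let $i$ be the residue of $E$. Guess a tuple $\underline d$ such that $(E,\underline d)$ sits at $(i,i+1)$. Call an atom of $\underline d$ *new* if it occurs in neither $E$ nor $\underline z$. Require that no pointer contains a new atom. By a bulk update, make null every index that contains a new atom. Write $\underline d$ at a null index and into $E$.
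- **Increment $C_l$.** Let $i$ be its residue. Choose an index whose tuple $t$ is such that $(C_l,t)$ sits at $(i,i+1)$, and copy $t$ into $C_l$. **Decrement** is symmetric, and is used only after a failed zero test.
- **Zero test.** Test whether $C_l$ and $O$ have the same residue and tuple.

Residues are updated accordingly. Each machine instruction is preceded by Extend, and $\upsilon$ says that the control is accepting. No universal guard is used.

*The extension property.* Suppose some tuples, including $E$ at position $n$, sit at positions at most $n$ and contain no new atom. Then, together with $\underline d$ at $n+1$, they still sit at those positions. This holds because the atoms of $t_{n+1}$ outside $K$ and $t_n$ occur in no earlier row.

*The RAB maintains $\mathit{Inv}$.* Let $J$ say that one of the following holds:

- the control is initial, and $\underline x,\underline a$ are all $\mathsf{undef}$;
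- the control is not initial, and every set of at most $m$ non-null indexes sits, together with $E$, at positions not exceeding that of $E$.

There are finitely many types, so $J$ is a universal formula. Start establishes its second case, Extend preserves it by the extension property, and the other transitions do not affect it. By Definition 1 and Lemma 2(b), $J$ entails $\mathit{Inv}$.

*The simulation is faithful.* Consider a stage of the machine's run, with $n$ extensions performed and counter values $c_1,c_2\le n$. Associate with it all states with the corresponding control in which, jointly, $O,C_1,C_2,E$ sit at $0,c_1,c_2,n$ and the non-null indexes sit in $[0,n]$. Let $\mathcal R$ consist of these states, for all stages, together with the initial states.

The set $\mathcal R$ is closed under transitions. For Start this is immediate, and for Extend it is the extension property.

For an increment from position $c$, suppose the chosen index sits at $j$. By the guard, it contains a local atom shared by $t_c$ and $t_{c+1}$, so $j\in\{c,c+1\}$. Also by the guard, it lacks the local atoms shared by $t_{c-1}$ and $t_c$. Hence $j=c+1$. Decrements are symmetric. Zero tests are correct because distinct rows of the chain have distinct sets of atoms.

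Conversely, every finite prefix of the machine's run can be executed. Take enough indexes and a database containing a long segment of the chain, and let Extend always choose the next row. Nothing is then erased. Thus the RAB is unsafe iff the machine accepts, which refutes (4).

*Invariants.* If the machine rejects, there are finitely many stages. So states in $\mathcal R$ have at most some number $b$ of non-null indexes. Membership in $\mathcal R$ depends only on the type of the variables and the non-null indexes, and it survives deletion of indexes. Hence a state is in $\mathcal R$ iff all its restrictions to at most $b+1$ indexes per sort are. So $\mathcal R$ is defined by a safety universal invariant.

Accepting and rejecting machines are recursively inseparable, which refutes (3). Finally, if (5) held, enumerating safety universal invariants would semi-decide non-acceptance. This is impossible. ∎

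### A.4 Results from Section 7

**Proof of Proposition 2.** If all components are comparable, number them so that each determines those with smaller numbers. Lemma 1 then applies with $b_s=1$.

Otherwise, two components have incomparable closures $X$ and $Y$ under the dependencies. Let row $j$ have value $0$ in $X\cap Y$, value $\lfloor j/2\rfloor$ in $X\setminus Y$, value $\lceil j/2\rceil$ in $Y\setminus X$, and value $j$ elsewhere. Two distinct rows agree exactly on $X$, $Y$ or $X\cap Y$. These sets are closed, so the dependencies hold, and the rows form arbitrarily long paths. In both cases Theorem 2 concludes. ∎

**Proof of Theorem 3.** *Membership.* The parameters $\lambda,r,m$ are elementary in the input. Let $N$ be the bound of Theorem 1. The depth is infinite iff some state satisfying $\mathit{Inv}$ has a path of length $N+1$. It suffices to inspect states with at most $N+1$ indexes per sort whose database is generated by the constants, variables and components. This takes time elementary in $N$ and the input.

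For hardness we reduce MSO satisfiability to infinite depth. This suffices by Theorem 2, since TOWER is closed under complement. The long yardstick path follows Stockmeyer's method [19]. Iterating automata to gain exponentials [8] and composing tree-walking transducers [9] are also classical. The additional difficulty here is that a universal constraint cannot require any tuple to be present.

*Step 1: walkers.* Trees are rooted and ordered, have at least one edge, and have at most two children per node. The *kind* of a node is $(b,g)$, where $b$ is its child number ($0$ for the root) and $g$ is its number of children. Thus $(0,0)$ is not a kind. *Port* $0$ leads to the parent, and port $i\ge1$ leads to the $i$-th child.

A *walker* $A$ has finitely many modes, one of them initial. To each mode and kind it assigns a list of at most two pairs (mode, available port). A *run* on a tree repeatedly follows an entry of the current list.

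The tree $A(Y)$ is the tree of runs on $Y$ that start at the root in the initial mode. Each node of $A(Y)$ has a mode and *projects* to the node of $Y$ that its run reaches. Projection sends edges to edges, so it preserves the parity of the distance from the root.

We use three walkers.

- **Fork** has modes *down* (initial) and *up*. In mode *down* at a non-leaf, it lists $(\mathit{down},i)$ for each child $i$. In mode *down* at a leaf, and in mode *up* at a non-root, it lists $(\mathit{up},0)$ twice. In mode *up* at the root, its list is empty.
- **Tour** has modes $0$ (initial), $1$ and $2$. In mode $q$ at kind $(b,g)$, it lists $(0,q+1)$ if $q<g$. Otherwise it lists $(b,0)$ if $b\ne0$, and nothing if $b=0$.
- **Loop** is like Tour, except that in the last case it lists $(0,1)$.

Tour follows the Euler tour, and Loop repeats it forever. On a tree $Y$ with $n$ nodes, the following hold.

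**(W1)** Every run of Fork or Tour, from any node and mode, has fewer than $2n$ steps.

**(W2)** $\mathrm{Fork}(Y)$ and $\mathrm{Tour}(Y)$ project onto all edges of $Y$.

**(W3)** Every run of Loop with $2n$ steps traverses all edges of $Y$.

If $Y$ is a path with $n$ edges, then $\mathrm{Fork}(Y)$ has $2^n$ leaves. So $\mathrm{Tour}(\mathrm{Fork}(Y))$ is a path with at least $2^n$ edges.

*Step 2: evaluating a sentence.* Let $\varphi$ be an MSO sentence, and let $e$ be as in Fact 4. Quantify its letters existentially, relativize it to an existentially quantified nonempty prefix, and replace positions by singleton sets. Passing to prenex form gives, in elementary time, a sentence
$$\Phi=\mathsf Q_1X_1\cdots\mathsf Q_kX_k\ [\mathcal D\text{ accepts }(X_1,\dots,X_k)].$$
Here $\mathcal D$ is a deterministic automaton over $\{0,1\}^k$, and we pad so that $k$ is even and positive. For every $N\ge\mathrm{tow}(e)$, the sentence $\Phi$ holds over $N$ positions iff $\varphi$ is satisfiable.

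Put $j=2e$ and $h=j+k+1$. Let $A_1,\dots,A_h$ consist of $e$ repetitions of (Fork, Tour), then $k$ copies of Fork, and then Loop. Let $Y_0$ be a single edge, and let $Y_s=A_s(Y_{s-1})$. Then $Y_j$ is a path with $N\ge\mathrm{tow}(e)$ edges, which serve as the positions. The tree $Y_h$ is an infinite path.

The *mode of an edge* is that of its child endpoint. All edges of $Y_j$ are *active*. For $1\le i\le k$, an edge of $Y_{j+i}$ is active if it has mode *up* and projects to an active edge.

A *colouring* gives a bit to each node of $Y_{j+1},\dots,Y_{j+k}$, and a state of $\mathcal D$ to each node of $Y_{j+k}$. The bit of an edge is that of its child endpoint. The colouring is *valid* if the following hold.

**(V1)** If $\mathsf Q_i=\forall$, then each node of $Y_{j+i}$ in mode *up* has bit equal to its child number minus one.

**(V2)** In $Y_{j+k}$, the root has the initial state and the leaves have accepting states. The state is unchanged along an inactive edge. Along an active edge, $\mathcal D$ reads the $k$ bits of that edge and its projections, ordered by level $j+1,\dots,j+k$.

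We claim that a valid colouring exists iff $\Phi$ holds over $N$ positions.

A branch of $Y_{j+i}$ lies *over* a branch $\beta$ of $Y_{j+i-1}$: it copies $\beta$ and then retraces it backwards, with a binary choice at each edge. By induction it has exactly $N$ active edges, one per position, and they come in increasing order when $i$ is even. Their bits define a set $X_i$. The branch inherits $X_1,\dots,X_{i-1}$ from $\beta$.

If $\mathsf Q_i=\forall$, then (V1) makes the branches over $\beta$ realize every $X_i$. If $\mathsf Q_i=\exists$, any chosen $X_i$ can be written on all branches over $\beta$. This can be done independently for different $\beta$, since their nodes in mode *up* are disjoint. Given the bits, (V2) can be met iff $\mathcal D$ accepts the sets of every branch of $Y_{j+k}$.

Thus Skolem functions for $\Phi$ give a valid colouring. Conversely, in a valid colouring, downward induction on $i$ shows that the sets of each branch of $Y_{j+i}$ satisfy the part of $\Phi$ after $\mathsf Q_iX_i$. The case $i=0$ proves the claim.

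*Step 3: the constraint.* A tuple is meant to describe an edge of $Y_h$ and all its projections. Side $0$ of an edge is its endpoint at even distance from the root, and side $1$ is the other.

For each level $0\le s\le h$ and side $\varepsilon\in\{0,1\}$, there is a component $\mathit{id}_{s,\varepsilon}$ of its own sort. There are also groups of flags $\mathit{port}_{s,\varepsilon}$ and $\mathit{tag}_{s,\varepsilon}$. The tag codes a kind and, where applicable, a mode and a colour. The dependencies are
$$\mathit{id}_{s,\varepsilon}\to\mathit{tag}_{s,\varepsilon},\qquad\mathit{id}_{s,\varepsilon}\to\mathit{id}_{s-1,\varepsilon}\quad(s\ge1),$$
$$\mathit{id}_{s,\varepsilon},\ \mathit{port}_{s,\varepsilon}\ \to\ \mathit{id}_{s,1-\varepsilon},\ \mathit{port}_{s,1-\varepsilon}.$$

The check requires that all codes are legal, and that the following hold at each level $s$.

**(C1)** Exactly one of the two ports is $0$. Call that side the child and the other the parent. If the parent's port is $i$, then the child has $b=i$ and the parent has $g\ge i$. At level $0$, the parent has kind $(0,1)$ and the child has kind $(1,0)$.

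**(C2)** For $s\ge1$ and each side, consider the list that $A_s$ assigns to the mode at level $s$ and the kind at level $s-1$. Its length equals $g$ at level $s$. If $b=0$ at level $s$, then the mode is initial and $b=0$ at level $s-1$.

**(C3)** For $s\ge1$, entry $i$ of the parent's list consists of the child's mode and the level-$(s-1)$ port on the parent's side.

**(C4)** The nodes and edges described by the tuple satisfy (V1) and (V2).

These conditions involve only the flags of one tuple. The constraint is computable in elementary time.

If a valid colouring exists, the tuples describing the first $n$ edges of $Y_h$ satisfy the constraint and form a path. So the depth is infinite.

*Step 4: arbitrary states.* Take any state that satisfies the constraint. Let $G_s$ be the graph of the level-$s$ edges described by its non-null tuples, directed from parent to child. By the dependencies, each vertex has one tag and at most one neighbour through each port. For $s\geq1$ it also has one projection, and projection maps edges to edges.

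We show that, for $s<h$, each connected component of $G_s$ is a rooted tree with at most $b_s$ vertices, where $b_s$ does not depend on the state.

Any such tree $F$ has a *completion* $\widehat F$, in which the declared kinds are the actual ones. To form it, add the missing children as leaves. If the top vertex has $b\ne0$, add a root above it, and also a first sibling if $b=2$. Thus $|\widehat F|\le3|F|+2$.

At level $0$, components are single edges. For $0<s<h$, a component $F$ projects into one component $F'$ of $G_{s-1}$. By (C3), directed walks in $F$ project to runs of $A_s$ on $\widehat{F'}$. By (W1), they have fewer than $2(3b_{s-1}+2)$ steps. So $F$ has no directed cycle. It is connected, with in-degree at most one and out-degree at most two. Hence it is a rooted tree of bounded size.

At level $h$, in-degrees and out-degrees are at most one. So components are directed paths or cycles. Suppose one of them has more than $b_h:=2(3b_{h-1}+2)$ vertices. Let $F_{h-1},\dots,F_0$ be the components into which it projects.

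This large component contains a directed walk of $b_h$ steps. The walk projects to a run of Loop on $\widehat F_{h-1}$ that stays inside $F_{h-1}$. By (W3), $F_{h-1}=\widehat F_{h-1}$.

Now suppose $F_s=\widehat F_s$, with $0<s<h$. By (C2), its root has the initial mode and projects to the root of $\widehat F_{s-1}$. By (C2) and (C3), every vertex has exactly the children prescribed by $A_s$. So $F_s\cong A_s(\widehat F_{s-1})$. By (W2), it follows that $F_{s-1}=\widehat F_{s-1}$.

Since $F_0\cong Y_0$, we obtain $F_s\cong Y_s$ for all $s<h$, compatibly with modes and projections. By (C4), the tags form a valid colouring.

*Step 5: conclusion.* Suppose that no valid colouring exists. Then, for every $s\le h$, the components of $G_s$ have at most $b_s$ vertices. Flags hold global values, so all links are identifiers.

Two tuples that share an identifier of level at least $s$ also share one of level $s$. So if all links of a path have level at least $s$, its level-$s$ identifiers lie in one component of $G_s$. Such a path has at most $b_s$ links of level $s$. By Lemma 1, the depth is finite.

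The depth is therefore infinite iff $\varphi$ is satisfiable. This proves (a).

For (b), take $k=2$ and let $\mathcal D$ have a single, non-accepting state. There are $O(e)$ components, and the depth is finite. The first $N$ edges of $Y_h$ descend a branch of $Y_{j+2}$ that has $4N$ edges, so they meet no leaf of that tree. With bits chosen as in (V1), their tuples satisfy the constraint. They form a path of length $N\ge\mathrm{tow}(e)$. ∎

**Proof of Corollary 1.** Instances are tables without repeated rows, with relation symbols as labels. The class is $m$-local for any $m\ge2$ that bounds the sizes of the forbidden instances. Finite depth implies wqo, as recalled in A.3.

If the depth is infinite, Theorem 1 gives a periodic chain with some period $p$. We may assume that every kernel atom occurs in it. For $n\ge m+3$, let $U_n$ be its quotient by the shift through $np$ positions. This is a cycle of $np$ rows. Deleting any row leaves a segment of the chain, so $U_n$ is in the class by locality.

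In $U_n$, kernel atoms occur in at least $n$ rows, and local atoms in at most two. So an embedding $U_n\to U_{n'}$ maps the finite kernel into itself, and hence onto itself. It therefore maps local atoms to local atoms. It thus embeds a cycle of length $np$ into a cycle of length $n'p$, which forces $n=n'$. The $U_n$ form an infinite antichain.

Membership in TOWER follows as in Theorem 3. For hardness, take the constraint built there. Introduce one relation symbol for each valuation of the flags that passes the check, with the identifier components as its arguments. Forbid every instance of at most two facts that violates a dependency or uses one element in two different argument positions. The resulting class has finite depth iff the constraint does, and it is computable in elementary time. ∎
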